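# A Short Convergence Proof for Active-Set Frank-Wolfe Variants over the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cristofari, De Santis, Lucidi and Rinaldi proposed an active-set method for minimizing a possibly non-convex function with $L$-Lipschitz gradient over the unit simplex of $\mathbb R^n$. We give a short, self-contained proof of their main theorem, which states that all limit points of the method are stationary. We assume that the active-set parameter satisfies $0<\epsilon<2/(nL)$, which includes the original range, and that the Armijo search starts from the maximum stepsize. One argument covers the Frank-Wolfe, away-step and pairwise directions: near a non-stationary limit point, every iteration would decrease a non-negative integer. The argument needs no lower bound on the maximum stepsize, and so it also fills a gap in the original treatment of the pairwise direction.

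**Keywords.** Active-set methods. Frank-Wolfe. Unit simplex. Global convergence.

**AMS subject classifications.** 65K05. 90C30.

## 1 Introduction

Consider the problem

$$\min\{f(x): x\in\Delta\},\qquad \Delta=\Big\{x\in\mathbb R^n:\ \sum_{i=1}^n x_i=1,\ x\ge0\Big\},\tag{1}$$

where $f\in C^1(\mathbb R^n)$ and $\nabla f$ is Lipschitz continuous on $\Delta$ with constant $L>0$.

The method AS-SIMPLEX of Cristofari, De Santis, Lucidi and Rinaldi [2] alternates two moves. It sets to zero the variables that it estimates to be active, and then takes a Frank-Wolfe [4], away-step [5] or pairwise [6] step in the other variables. The main theorem of [2] (Theorem 3 there) says that all limit points are stationary when the parameter $\epsilon$ of the estimate satisfies $0<\epsilon\le1/(2nL)$.

The proof in [2] first shows that the directional derivatives tend to zero. This requires nested subsequences and, for each direction, a lower bound on the maximum stepsize. A second compactness argument then gives stationarity. The later version [3] organizes the same stepsize bound around "active-set gradient related" directions. It treats the Frank-Wolfe, away-step and projected gradient directions, but not the pairwise one, for which the argument in [2] is incomplete (see Remark 2).

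We dispense with the bound on the maximum stepsize. Near a non-stationary limit point the stepsizes must tend to zero, so the Armijo search must be accepting the maximum stepsize. Each such step removes a variable from the support, and the sign of its multiplier at the limit point prevents it from returning. This cannot go on indefinitely.

The ingredients have precedents. Counting the steps that remove a variable is standard for Frank-Wolfe variants [5, 6]. The closest idea is due to Lin [7], who analyzed decomposition methods for support vector machines by following consecutive iterates near a non-optimal limit point and counting variables that reach their bounds. Without the active-set move, convergence of the away-step and pairwise methods is studied in [1] and in [8, Proposition 3.3]. The latter uses an angle condition and a separate bound on the number of consecutive short steps. Our contribution is a single count that handles the active-set move and all three directions together. No result of these papers is used in the proof.

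Section 2 recalls the estimate and Section 3 the algorithm. Section 4 proves the theorem, and Section 5 concludes. We do not revisit the adaptation to the $\ell_1$-ball given in [2].

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$-th unit vector, and $\operatorname{supp}(x)=\{i:x_i>0\}$. The only outside fact we use is the standard descent inequality

$$f(y)\le f(x)+\nabla f(x)^T(y-x)+\tfrac L2\|y-x\|^2,\qquad x,y\in\Delta.\tag{2}$$

## 2 Active-set estimate

For $x\in\Delta$, define the continuous multiplier functions

$$\mu_i(x)=\nabla f(x)^T(e_i-x),\quad i=1,\dots,n,\qquad\text{so that}\qquad\sum_{i=1}^n x_i\,\mu_i(x)=0.\tag{3}$$

They differ from the partial derivatives $\nabla_if(x)$ by a common term, so both families order the indices in the same way.

**Definition 1.** A point $x\in\Delta$ is *stationary* for (1) if $\mu_i(x)\ge0$ for all $i$.

This says that $\nabla f(x)^T(y-x)\ge0$ for all $y\in\Delta$, which is equivalent to the KKT conditions. The active and non-active set estimates are

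$$A(x)=\{i: x_i\le\epsilon\mu_i(x)\},\qquad N(x)=\{i: x_i>\epsilon\mu_i(x)\},$$

where $\epsilon>0$. In particular,

$$\mu_i(x)<0\ \Longrightarrow\ i\in N(x).\tag{4}$$

### 2.1 Decrease obtained from the estimate

**Assumption 1.** The parameter $\epsilon$ satisfies $0<\epsilon<2/(nL)$.

This is the range later allowed in [3]. The next result condenses the computation in [2, Proposition 5] and [3, Proposition 2].

**Proposition 1.** *Let Assumption 1 hold and set $c=\frac1{n\epsilon}-\frac L2>0$. Let $x\in\Delta$ be non-stationary and let $j$ minimize $\mu_i(x)$ over all $i$. Then $j\in N(x)$, and the point*

$$\tilde x=x+\sum_{i\in A(x)}x_i\,(e_j-e_i)\ \in\Delta\tag{5}$$

*satisfies $f(\tilde x)\le f(x)-c\|\tilde x-x\|^2$.*

*Proof.* Since $\mu_j(x)<0$, (4) gives $j\in N(x)$, and so $|A(x)|\le n-1$. With all sums taken over $A(x)$, the Cauchy-Schwarz inequality gives $\|\tilde x-x\|^2=\sum x_i^2+(\sum x_i)^2\le n\sum x_i^2$. Hence

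$$\nabla f(x)^T(\tilde x-x)=\sum x_i\big(\mu_j(x)-\mu_i(x)\big)\le-\frac1\epsilon\sum x_i^2\le-\frac{\|\tilde x-x\|^2}{n\epsilon},$$

and (2) completes the proof. ∎

## 3 Algorithmic framework

Algorithm 1 is the method of [2] in our notation. Ties in Steps 2 and 3 are broken arbitrarily, and we suppress the dependence of $j,u,v$ on $k$.

> **Algorithm 1 (AS-SIMPLEX).** Fix $x^0\in\Delta$ and $\gamma,\delta\in(0,1)$. For $k=0,1,\dots$:
>
> 1. Stop if $x^k$ is stationary.
> 2. Pick $j\in\operatorname{Argmin}_i\mu_i(x^k)$ and obtain $\tilde x^k$ from $x^k$ by (5). Put $N^k=N(x^k)$.
> 3. Pick $u\in\operatorname{Argmin}_{i\in N^k}\mu_i(\tilde x^k)$ and $v\in\operatorname{Argmax}_{i\in\operatorname{supp}(\tilde x^k)}\mu_i(\tilde x^k)$.
> 4. Select $d^k$ and $\alpha^k_{\max}$ by one of the rules in Subsection 3.1. Put $s^k=-\nabla f(\tilde x^k)^Td^k$.
> 5. If $s^k\le0$, put $\alpha^k=0$. Otherwise let $\alpha^k$ be the first $\alpha$ in the list $\alpha^k_{\max},\ \delta\alpha^k_{\max},\ \delta^2\alpha^k_{\max},\dots$ such that
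> $$f(\tilde x^k+\alpha d^k)\le f(\tilde x^k)-\gamma\alpha s^k.\tag{6}$$
> 6. Put $x^{k+1}=\tilde x^k+\alpha^kd^k$.

### 3.1 The search directions

The possible directions are listed below, with $\tilde x=\tilde x^k$.

| Direction | $d^k$ | $s^k$ | $\alpha^k_{\max}$ | $\tilde x+\alpha^k_{\max}d^k$ |
|---|---|---|---|---|
| Frank-Wolfe | $e_u-\tilde x$ | $-\mu_u(\tilde x)$ | $1$ | $e_u$ |
| Away | $\tilde x-e_v$ | $\mu_v(\tilde x)$ | $\tilde x_v/(1-\tilde x_v)$ | $(\tilde x-\tilde x_ve_v)/(1-\tilde x_v)$ |
| Pairwise | $e_u-e_v$ | $\mu_v(\tilde x)-\mu_u(\tilde x)$ | $\tilde x_v$ | $\tilde x+\tilde x_v(e_u-e_v)$ |

Rule **(FW)** uses the first row and rule **(PFW)** the third. Rule **(AFW)** uses the second row if $\mu_v(\tilde x)>-\mu_u(\tilde x)$, and the first row otherwise.

Since $\operatorname{supp}(\tilde x^k)\subseteq N^k$, identity (3) yields

$$\mu_u(\tilde x^k)\le0\le\mu_v(\tilde x^k).\tag{7}$$

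Thus the away direction is used only when $\mu_v(\tilde x)>0$, in which case $\tilde x_v<1$. The last column of the table lies in $\Delta$, so all trial points are feasible.

### 3.2 The stepsize

**Lemma 1.** *Under each of the rules (FW), (AFW) and (PFW):*

(a) *$\|d^k\|^2\le2$ and $s^k\ge-\mu_u(\tilde x^k)\ge0$;*

(b) *$\operatorname{supp}(\tilde x^k)\subseteq\operatorname{supp}(x^k)\cup\{j\}$ and $\operatorname{supp}(x^{k+1})\subseteq\operatorname{supp}(\tilde x^k)\cup\{u\}$;*

(c) *if $s^k>0$, the search in Step 5 terminates, and either $\alpha^k>\delta(1-\gamma)s^k/L$ or $x^{k+1}_v=0$.*

*Proof.* Each $d^k$ is a difference of two points of $\Delta$, so $\|d^k\|^2\le2$. The rest of (a) and (b) is read off from (5), (7) and the table.

For (c), inequality (2) gives $f(\tilde x^k+\alpha d^k)\le f(\tilde x^k)-\alpha s^k+L\alpha^2$ on $[0,\alpha^k_{\max}]$. Hence (6) holds for every trial stepsize $\alpha\le(1-\gamma)s^k/L$, and the search terminates. If $\alpha^k<\alpha^k_{\max}$, then $\alpha^k/\delta$ was rejected, which gives the first alternative. Otherwise $x^{k+1}$ is the point in the last column of the table. Its $v$-th component is zero, because $s^k>0$ and (7) force $u\ne v$. ∎

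## 4 Global convergence analysis

**Theorem 1.** *Let $f\in C^1(\mathbb R^n)$ have an $L$-Lipschitz gradient on $\Delta$, and let Assumption 1 hold. Run Algorithm 1 with rule (FW), (AFW) or (PFW). Then either the algorithm stops at a stationary point of (1), or it generates an infinite sequence all of whose limit points are stationary.*

*Proof.* Suppose that the algorithm does not stop. By Proposition 1 and (6),

$$f(x^k)-f(x^{k+1})\ge c\|\tilde x^k-x^k\|^2+\gamma\alpha^ks^k.$$

Both terms on the right are non-negative and $f$ is bounded below on $\Delta$, so

$$\tilde x^k-x^k\to0,\qquad\alpha^ks^k\to0.\tag{8}$$

Assume that $x^*$ is a non-stationary limit point, and define

$$D=\{i:\mu_i(x^*)<0\}\neq\emptyset,\qquad p(x)=|\operatorname{supp}(x)\setminus D|\in\{0,\dots,n\}.$$

Let $m$ be the least integer such that some subsequence $\{x^k\}_K$ converges to $x^*$ and has $p(x^k)\le m$ for all $k\in K$. Fix such a $K$. We show that $\{x^{k+1}\}_K$ contradicts the choice of $m$.

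Take $\eta>0$ with $\mu_i(x^*)<-\eta$ for all $i\in D$. By (8), both $x^k$ and $\tilde x^k$ tend to $x^*$ along $K$. Hence, for all large $k\in K$,

$$D=\{i:\mu_i(x^k)<-\eta\}=\{i:\mu_i(\tilde x^k)<-\eta\}.$$

For these $k$ we have $D\subseteq N^k$ by (4). The minimizing indices $j$ and $u$ therefore belong to $D$, whereas $v\notin D$ by (7). Moreover, $s^k>\eta$ by Lemma 1(a).

Now (8) gives $\alpha^k\to0$ along $K$. Since $d^k$ is bounded, $x^{k+1}\to x^*$ along $K$. Also, the first alternative in Lemma 1(c) fails for all large $k\in K$, so $x^{k+1}_v=0$.

Thus the index $v\notin D$ belongs to the support of $\tilde x^k$ but not to that of $x^{k+1}$. By Lemma 1(b), only the indices $j,u\in D$ can enter the support. Therefore

$$p(x^{k+1})<p(\tilde x^k)\le p(x^k)\le m\qquad\text{for all large }k\in K,$$

which contradicts the minimality of $m$. ∎

The remarks below relate the theorem to [2] and are not part of the proof.

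**Remark 1.** Algorithm 2 of [2] is printed with an unspecified initial stepsize in $(0,\alpha^k_{\max}]$. The proof there starts the search from $\alpha^k_{\max}$ (see its inequality (50)), as do [3] and Step 5 above.

Some such restriction is necessary. Take $n=2$, $f(x)=x_1$, $L=1$, $\epsilon=1/4$ and $x^0=(1/2,1/2)$, with rule (FW) and initial stepsizes $2^{-k-3}$. All these stepsizes are accepted, $A(x^k)$ stays empty and $x^k_1\ge3/8$ for all $k$, so the limit is not stationary.

Our proof allows any initial stepsize between $\min\{\bar\alpha,\alpha^k_{\max}\}$ and $\alpha^k_{\max}$, for a fixed $\bar\alpha>0$. The first alternative in Lemma 1(c) then becomes $\alpha^k\ge\min\{\bar\alpha,\delta(1-\gamma)s^k/L\}$, and nothing else changes.

**Remark 2.** The proof of [2, Theorem 2] argues that, if $\alpha^k_{\max}\to0$ while $s^k$ stays away from zero, then $v$ is eventually estimated active, which is impossible. This is valid for away steps, where $s^k=\mu_v(\tilde x^k)$. The pairwise case is referred to the same reasoning, but there the slope may come almost entirely from $\mu_u$.

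For example, take $n=3$, $f(x)=\frac12x_2^2-x_3$, $L=1$, $\epsilon=1/6$ and $x=(1-t,t,0)$ with $0<t<1$. Then

$$\mu(x)=(-t^2,\ t-t^2,\ -1-t^2),\qquad A(x)=\emptyset,\qquad u=3,\qquad v=2.$$

The pairwise direction has $s=1+t$ and $\alpha_{\max}=t$, and $v$ is never estimated active. As $t\to0$, the point $x$ tends to the non-stationary vertex $e_1$ and the decrease made in one iteration tends to zero. So no uniform one-iteration decrease is available near a non-stationary point. The count $p$ supplies the missing information about consecutive iterations.

## 5 Conclusions

For an $L$-Lipschitz gradient, $0<\epsilon<2/(nL)$ and an Armijo search started at the maximum stepsize, the convergence of AS-SIMPLEX rests on two elementary estimates and one count. The active-set move gives a quadratic decrease, and a very short Armijo step sets a variable to zero. Near a non-stationary limit point, variables enter the support only inside the set $D$, while each short step removes one outside it. The three direction rules appear in the proof only through Lemma 1.
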